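\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\ave}{ave}

\begin{document}
\title{Finite sample domination with full efficiency for the ratio of scale parameters in replicated scale mixtures of exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two exponential populations with scale parameters $\sigma_1,\sigma_2$ are sampled, with the same design, in $n$ environments. Each environment multiplies both failure rates by an unknown factor. The usual estimators of $\sigma_1/\sigma_2$ are stratified: they remove these factors by taking ratios within environments. We prove that for $n\ge4$ every stratified estimator with bounded risk is inadmissible under the symmetric, Stein and squared logarithmic losses, with or without the restriction $\sigma_1\le\sigma_2$. Starting from the best affine equivariant, the maximum likelihood or the restricted generalized Bayes estimator, we then construct an estimator with two properties. Its exact risk is strictly smaller for every $n\ge4$ and all values of the factors. When the factors are drawn from an arbitrary unknown mixing distribution, it also attains, at interior parameter points, the asymptotic information bound of the model in which that distribution is known. For $n\ge4$ we further show that a class of stratified tests of $\sigma_1=\sigma_2$ against $\sigma_1<\sigma_2$, including all the most powerful ones, can be improved at every alternative. The limiting gain is evaluated for the multivariate Lomax distribution and bounded below for the exponential inverse Gaussian distribution.
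\end{abstract}

\section{Introduction}
Components that operate together are exposed to the same conditions. Lindley and Singpurwalla \cite{LS} modelled this by multiplying exponential failure rates by a common unobserved factor $\tau$ with distribution $H$. A gamma factor gives the multivariate Lomax distribution, and an inverse Gaussian factor gives the exponential inverse Gaussian (E--IG) distribution. Mondal and Patra \cite{MP} considered two samples that share one factor and have scales $\sigma_1\le\sigma_2$, and proposed estimators that improve on the best affine equivariant estimator (BAEE). Their estimators involve moments of $H$, which cannot be learned from one environment. We therefore repeat their experiment in $n$ environments and leave $H$ unknown. The parameter that keeps its meaning is the ratio $\eta=\sigma_1/\sigma_2$, the relative failure rate of the two populations.

Three lines of earlier work are relevant. The first gives exact risk improvements when there is a single mixing variable; see \cite{PK,MS,MP,BP,Ko}.

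The second treats the replicated model, a standard instance of the problem of Neyman and Scott \cite{NS}, as $n\to\infty$. Lindsay \cite{Li} showed that empirically weighted estimating equations increase efficiency. Estimators that are efficient for unknown $H$ in models of this kind were developed by Bickel and Klaassen \cite{BK}, van der Vaart \cite{V88,V96} and Pfanzagl \cite{Pf}. Battey and Cox \cite{BC} compared the fixed and random treatments of the factors, with attention to misspecification of $H$; see also \cite{BR}. These efficiency results do not say whether anything is lost at a given $n$ and given factors.

The third line concerns Stein's phenomenon \cite{JS} caused by nuisance parameters. Portnoy \cite{Po} and Berger \cite{Be} showed that the best invariant estimator of one coordinate of a location vector can be inadmissible. Portnoy and Stein \cite{PS} constructed an inadmissible best invariant test.

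We ask whether the efficiency of the mixture model can be obtained without increasing the exact risk anywhere. As far as we know, this has not been settled.

The model is as follows. In environment $j=1,\dots,n$ we observe $p_i$ lifetimes from $Exp(\mu_{ij},\sigma_i/\tau_j)$, $i=1,2$, all independent given $\tau=(\tau_1,\dots,\tau_n)$. Let $S_{ij}$ be the sum of the excesses over the sample minimum. Then
\begin{equation}\label{model}
S_{ij}\sim Gamma(a_i,\sigma_i/\tau_j)\quad\text{independently},
\end{equation}
with $a_i=p_i-1$. For known locations one uses the excesses over $\mu_{ij}$, and $a_i=p_i$. Throughout, $a_1,a_2\ge1$ are fixed and all procedures are functions of the $S_{ij}$. Unless stated otherwise the $\tau_j$ are arbitrary positive constants, so our risk inequalities also hold under every joint distribution of the factors. Put
\[
\theta=\ln\eta,\quad D_j=\ln\frac{S_{1j}}{S_{2j}},\quad N=a_1+a_2,\quad q=\frac{a_1}N,\quad v=\frac{q(1-q)}{N+1},\quad I_0=N^2v .
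\]
The parameter set $\Theta$ is either $\R$ or, under the order restriction, $(-\infty,0]$. For an estimator $e^{\hth}$ of $\eta$ the loss is $\ell(\hth-\theta)$, where $\ell$ is one of
\begin{align*}
\text{symmetric loss:}\quad&\ell_1(z)=e^z+e^{-z}-2,\\
\text{Stein's loss (doubled):}\quad&\ell_2(z)=2(e^z-z-1),\\
\text{squared logarithmic loss:}\quad&\ell_3(z)=z^2 .
\end{align*}

The errors $\eps_j=D_j-\theta$ are i.i.d.\ with density proportional to $e^{-N\kappa(s)}$, where
\[
\kappa(s)=\ln(1+e^s)-qs ,
\]
and their Fisher information is $I_0$. We call a procedure \emph{stratified} if it depends only on $D=(D_1,\dots,D_n)$. Its risk $R(\hth;\theta)$ is free of $\tau$. We call it \emph{symmetric} if it is unchanged by permutations of the $D_j$.

There are three standard stratified estimators. The maximum likelihood estimator $\hth_{ML}$ minimizes $\sum_j\kappa(D_j-t)$. The BAEE $\hth_0$, for the group that shifts each sample and rescales each environment and each population, is Pitman's estimator. It solves
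\begin{equation}\label{pit}
\int_{\R}\ell'(\hth_0-t)\exp\Big\{-N\sum_j\kappa(D_j-t)\Big\}dt=0 .
\end{equation}
Integrating over $t\le0$ instead defines the restricted generalized Bayes estimator $\hth_\pi$, the counterpart of the boundary estimators in \cite{MP}.

For a sequence $\hth=\hth_n$ of symmetric stratified estimators we use two conditions.
\begin{itemize}
\item[(A)] $\sup_{n\ge4}\sup_{\theta\in\Theta}E\exp\{\frac34\sqrt n\,|\hth-\theta|\}<\infty$.
\item[(B)] At a given $\theta$: $\liminf_n nR(\hth;\theta_n)\ge1/I_0$ whenever $\theta_n\to\theta$ in $\Theta$.
\end{itemize}

\begin{lemma}\label{std}
The estimators $\hth_0$ and $\hth_{ML}$ satisfy (A), and satisfy (B) at every $\theta$. If $\Theta=(-\infty,0]$, then $\hth_\pi$, $\min(\hth_0,0)$ and $\min(\hth_{ML},0)$ satisfy (A), and satisfy (B) at every $\theta<0$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{pstd}.

\medskip
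Our results are the following.
\begin{itemize}
\item[(i)] For $n\ge4$ no stratified estimator with bounded risk is admissible. Under $\ell_3$, four is the smallest $n$ for which the BAEE has an improvement that is equivariant under rescaling of the two populations.
\item[(ii)] An estimator satisfying (A) is strictly dominated, for every $n\ge4$, by one that is asymptotically efficient for every $H$ at each point where (B) holds. This is the main result.
\item[(iii)] For $n\ge4$ the most powerful and locally most powerful stratified tests of $\sigma_1=\sigma_2$ against $\sigma_1<\sigma_2$ are inadmissible.
\end{itemize}
Sections \ref{s2}, \ref{s3} and \ref{s4} present these results in turn. Section \ref{s5} treats the Lomax and E--IG distributions, and the proofs are collected in the Appendix.

\section{Improved estimation for $\sigma_1/\sigma_2$}\label{s2}
We may write $S_{1j}=\sigma_1G_jB_j/\tau_j$ and $S_{2j}=\sigma_2G_j(1-B_j)/\tau_j$, with independent $G_j\sim Gamma(N,1)$ and $B_j\sim Beta(a_1,a_2)$. Define
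\[
y_j(t)=\ln(e^{-t}S_{1j}+S_{2j})+qt,\qquad \zeta_j=y_j(\theta)=\ln(G_j/\tau_j)+\ln(\sigma_1^q\sigma_2^{1-q}).
\]
Then
\begin{equation}\label{key}
\zeta\text{ is independent of }D,\qquad y_j(t)=\zeta_j+\kappa(D_j-t)-\kappa(D_j-\theta).
\end{equation}

Given a stratified estimator $\hat\eta=e^{\hth}$, form the estimated shares and log totals
\[
U_j=\frac{S_{1j}}{S_{1j}+\hat\eta S_{2j}},\qquad W_j=\ln(S_{1j}+\hat\eta S_{2j}).
\]
At the true ratio, share and total are independent. If the ratio is overestimated, large shares go with small totals, and if it is underestimated the reverse holds. This suggests adding a ridge regression slope:
\begin{equation}\label{slope}
\hth_{\lambda,c}=\hth+\lambda\,\rho\,\frac{\sum_j(U_j-\bar U)(W_j-\bar W)}{c+\sum_j(W_j-\bar W)^2}.
\end{equation}
Here $\rho=\rho(D)$ is a symmetric indicator function.

\begin{theorem}\label{T1}
Let $n\ge4$, let $\ell$ be any of the three losses, and let $\Theta$ be $\R$ or $(-\infty,0]$.
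\begin{enumerate}
\item[(i)] Every stratified estimator with bounded risk on $\Theta$ is inadmissible. More precisely, let $\hth$ be its average over the permutations of $D$, and let $\rho$ be the indicator of $\sum_j(D_j-\bar D)^2\le1$. For all sufficiently small $\lambda>0$ and sufficiently large $c$, the estimator $\hth_{\lambda,c}$ has strictly smaller risk at every $(\theta,\tau)$.
\item[(ii)] Suppose that $\hth$ satisfies (A), and take $\rho=1$. There are $\lambda_0,c_0,b_0>0$, independent of $n$, such that for $0<\lambda\le\lambda_0$, $c\ge c_0n$ and all $(\theta,\tau)$,
\[
\frac{R(\hth;\theta)-R(\hth_{\lambda,c};\theta,\tau)}{R(\hth;\theta)}\ge\frac{b_0\lambda}{c/n+s_\tau^2},
\]
where $s_\tau^2$ is the empirical variance of $\ln\tau_1,\dots,\ln\tau_n$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{p1}.

\begin{remark}
The correction does not use the sample minima, so the gain is present even when the locations are known. Under the order restriction any of our estimators may be truncated at $0$. This does not increase the loss and gives an estimate in $\Theta$.
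\end{remark}

Call an estimator of $\theta$ \emph{ratio equivariant} if multiplying all $S_{1j}$ by $c_1$ and all $S_{2j}$ by $c_2$ increases it by $\ln(c_1/c_2)$. The corrections of $\hth_0$ in Theorem \ref{T1} have this property.

\begin{theorem}\label{T2}
Under $\ell_3$, the BAEE is admissible among ratio equivariant estimators if and only if $n\le3$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{p2}.

\section{An improved estimator that is efficient for every mixing distribution}\label{s3}
Suppose for the moment that the $\tau_j$ are i.i.d.\ from a known distribution $H$ on $(0,\infty)$. Let $f$ be the density of $\ln(G_j/\tau_j)$, and put
\begin{equation}\label{IH}
i_H=\int\frac{f'^2}{f},\qquad I_H=v(N^2+i_H).
\end{equation}
Since $-f'/f$ is the conditional mean of $G_j-N$ given $\ln(G_j/\tau_j)$, we have $0<i_H\le N$. Thus $I_H>I_0$ for every $H$.

Take $\theta$ and $\omega=\ln(\sigma_1^q\sigma_2^{1-q})$ as parameters. The likelihood of one environment is proportional to $e^{-N\kappa(D_j-\theta)}f(y_j(\theta)-\omega)$. The scores are $(B_j-q)(N-f'/f)$ and $-f'/f$. They are uncorrelated, and the first has variance $I_H$. The likelihood is positive and smooth with constant information, so the local asymptotic minimax theorem applies \cite[Lemma 7.6 and Theorem 8.11]{V98}. Also $n\ell(z/\sqrt n)\to z^2$. Hence, around any interior parameter point, the limiting local maximum of $nR$ is at least $1/I_H$ for every sequence of estimators, even one that uses $H$.

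We now construct an estimator that reaches this bound without knowing $H$. Let $\hth$ satisfy (A), and put $Y=y(\hth)$ and $h=1/\ln n$. For $J\subset\{1,\dots,n\}$, let $P_J$ be the orthogonal projection onto the vectors that vanish outside $J$ and sum to zero. There are three ingredients.

\medskip\noindent\emph{A one-step estimator.} Let $\phi$ be the normal density with mean $0$ and standard deviation $h^3$. For $y\in\R^n$ put
\begin{gather*}
f_y(s)=\frac1n\sum_k\phi(s-y_k),\qquad \psi_y=-\frac{f_y'}{f_y+h},\qquad w_j(y)=N+\psi_y(y_j),\\
\Omega(y)=\frac1n\sum_j\{Nw_j(y)+\psi_y'(y_j)\},\qquad \hat I(y)=v\Big\{2\Omega(y)-\frac1n\sum_jw_j(y)^2\Big\}.
\end{gather*}
With $[\,\cdot\,]$ denoting truncation to $[-1,1]$, let
\[
\Psi(t)=\frac1n\sum_jw_j(y(t))\,\kappa'(D_j-t),\qquad
\tilde\theta=\hth+\left[\frac{\Psi(\hth)}{v\max\{\Omega(Y),N^2/2\}}\right].
\]
Estimated weights of this kind go back to \cite{Li,BK,V88}. The estimate $\hat I$ of the information is modelled on Stein's unbiased risk estimate \cite{St}.

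\medskip\noindent\emph{A small guaranteed gain.} Averaging over the subsets with four elements, let
\[
\bar\theta=\hth+\frac1{n^2}\ave_{|J|=4}\frac{U^TP_JW}{4+|P_JW|^2},\qquad Q(y)=\ave_{|J|=4}\frac1{4+|P_Jy|^2}.
\]

\noindent\emph{A switch.} Let
\begin{gather*}
\underline R(t)=\min\Big\{\frac1{I_0},\ \inf_{s\in\Theta}\big(nR(\hth;s)+|s-t|/h\big)\Big\},\\
\chi(t,y)=\min\{1,nQ(y)\}\,\min\Big\{1,\exp\frac{\underline R(t)\hat I(y)-1-2h}{h^3}\Big\}.
\end{gather*}

With $\hat\chi=\chi(\hth,Y)$, the proposed estimator is
\begin{equation}\label{star}
\theta^*=\frac1n\,\bar\theta+\Big(1-\frac1n\Big)\big\{(1-\hat\chi)\hth+\hat\chi\,\tilde\theta\big\}.
\end{equation}
The switch selects $\tilde\theta$ when the data indicate that it is better than $\hth$. Otherwise the weight of $\tilde\theta$ is so small that the gain from $\bar\theta$ covers its cost.

\begin{theorem}\label{T3}
Let $\ell$ be any of the three losses, let $\Theta$ be $\R$ or $(-\infty,0]$, and let $\hth$ satisfy (A). There is an $n_0$ such that the following hold, where $\theta^*$ is given by \eqref{star} for $n\ge n_0$ and by Theorem \ref{T1}(ii) for $4\le n<n_0$.
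\begin{enumerate}
\item[(i)] For every $n\ge4$, $\theta\in\Theta$ and $\tau\in(0,\infty)^n$,
\[
R(\theta^*;\theta,\tau)<R(\hth;\theta).
\]
\item[(ii)] Let (B) hold at $\theta$, and let $\theta_n\to\theta$ in $\Theta$. If the empirical distribution of $\tau_1,\dots,\tau_n$ converges weakly to a probability distribution $H$ on $(0,\infty)$, then
\[
\limsup_{n\to\infty}\,nR(\theta^*;\theta_n,\tau)\le1/I_H .
\]
The same bound holds for the risk in the mixture model where the $\tau_j$ are i.i.d.\ from $H$. No condition on $H$ is required.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{p3}.

\begin{corollary}\label{cor}
Each estimator in Lemma \ref{std} is strictly dominated, for all $n\ge4$, by an estimator that does not depend on $H$ and is locally asymptotically minimax at every interior point of $\Theta$ for every $H$. At such points the lower limit of the relative risk improvement is at least
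\begin{equation}\label{rri}
1-\frac{I_0}{I_H}=\frac{i_H}{N^2+i_H}.
\end{equation}
\end{corollary}

\section{Improved tests for ordered scale parameters}\label{s4}
Let $T$ be a continuous symmetric function on $\R^n$ with $T(D+t\one)=T(D)+t$, where $\one=(1,\dots,1)^T$. Consider the stratified test that rejects $\sigma_1=\sigma_2$ in favour of $\sigma_1<\sigma_2$ when $T(D)<0$.

Any test of size in $(0,1)$ that rejects when $\sum_j\varphi(D_j)<k$, with $\varphi$ continuous and strictly increasing, has this form: let $T$ solve $\sum_j\varphi(D_j-T)=k$. The choice $\varphi(s)=\kappa(s-\theta_1)-\kappa(s)$ gives the most powerful stratified test against $\theta_1<0$. The choice $\varphi=\kappa'$ gives the locally most powerful one.

\begin{theorem}\label{T4}
Let $n\ge4$ and let $T$ be as above. There is a nonrandomized test whose rejection probability, for every $\tau$,
\begin{enumerate}
\item[(i)] equals that of the test $\{T<0\}$ whenever $\sigma_1=\sigma_2$;
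\item[(ii)] is strictly larger whenever $\sigma_1<\sigma_2$, and strictly smaller whenever $\sigma_1>\sigma_2$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{p4}.

\section{Application}\label{s5}
The gain \eqref{rri} is largest for degenerate $H$, where it equals $1/(N+1)$. For matched pairs of lifetimes ($a_1=a_2=1$) this is one third of the risk. We now consider the two mixing distributions used in \cite{MP}. The estimator is the same in both cases.

\subsection{Multivariate Lomax distribution}
If $\tau_j\sim Gamma(b,1)$, then $\ln(G_j/\tau_j)$ is the logit of a $Beta(N,b)$ variable. Hence $i_H=Nb/(N+b+1)$ and, for every $b>0$,
\[
1-\frac{I_0}{I_H}=\frac{b}{(N+1)(N+b)}.
\]
For $b=3,5,7$ this equals $20.0\%$, $23.8\%$ and $25.9\%$ when $N=2$. It equals $3.0\%$, $4.3\%$ and $5.2\%$ when $N=8$.

\subsection{Exponential inverse Gaussian distribution}
Let $\gamma^2$ be the squared coefficient of variation of $1/\tau_j$. The Cram\'er--Rao inequality for the statistic $G_j/\tau_j$ gives
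\[
i_H\ge\frac{\{E(G_j/\tau_j)\}^2}{\Var(G_j/\tau_j)}=\frac N{1+(N+1)\gamma^2},\qquad\text{so}\qquad
1-\frac{I_0}{I_H}\ge\frac1{(N+1)(1+N\gamma^2)}.
\]
For an inverse Gaussian factor with mean $m$ and shape $k$ we have $\gamma^2=m(k+2m)/(m+k)^2$. With $(m,k)=(3,5)$ and $N=2$, the limiting gain is at least $16.4\%$.

\section{Concluding remarks}
Stratification protects against every configuration of the environments, while a correctly specified mixture model gives a smaller asymptotic variance. Theorem \ref{T3} shows that in model \eqref{model} one estimator has both advantages, and that the order restriction can be retained.

The proofs use the same sample sizes in every environment. We have not computed $\lambda_0$, $c_0$ or $n_0$. The tuning in \eqref{star} was chosen to keep the proof short, and the resulting $n_0$ will be very large. The percentages in Section \ref{s5} are asymptotic. Finally, efficiency refers to the data $(S_{ij})$, and so, when the locations are unknown, to procedures that are invariant under shifts of the individual samples.

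\section{Appendix}
Functions of a real variable act on vectors coordinatewise, and $P=P_{\{1,\dots,n\}}$. We have $\kappa'(\eps_j)=B_j-q$ and $\kappa''(\eps_j)=B_j(1-B_j)$. Therefore
\begin{equation}\label{kap}
|\kappa'|\le1,\quad |\kappa'''|\le\kappa''\le\tfrac14,\quad E\kappa'(\eps_j)=0,\quad E\kappa'(\eps_j)^2=v,\quad E\kappa''(\eps_j)=Nv,
\end{equation}
and the range of $\kappa'$ is an interval of length one.

Each loss satisfies $\ell(0)=\ell'(0)=0$, $\ell''(0)=2$, $|\ell'''|\le\ell''$ and $|\ell'|+\ell''\le C(1+\ell)$. Consequently
\begin{gather}
\ell(z+t)\le\ell(z)+t\ell'(z)+\tfrac12t^2e^{|t|}\ell''(z),\label{l1}\\
2e^{-|z|}\le\ell''(z)\le2e^{|z|},\quad 2(1-e^{-z})\le\ell'(z)\le2(e^z-1),\quad|\ell(z)-z^2|\le|z|^3e^{|z|}.\label{l2}
\end{gather}
In the next four lemmas $J$ is a set of $k\ge4$ indices and $\mathcal V$ is the range of $P_J$.

\begin{lemma}\label{mono}
For $d\in\R^n$ and $z\in\R$, let $\xi=P_J\kappa'(d)$ and $\Delta=P_J\{\kappa(d+z\one)-\kappa(d)\}$. Then
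\[
\sgn(z)\,\xi^T\Delta\ge(1-e^{-|z|})|\xi|^2,\qquad|\xi|\ge e^{-|z|}|P_J\kappa'(d+z\one)|,\qquad|\Delta|\le\min\{\sqrt k|z|,|P_Jd|\}.
\]
\end{lemma}
\begin{proof}
We use $x^TP_Jx'=k^{-1}\sum(x_i-x_j)(x_i'-x_j')$, where the sum is over unordered pairs in $J$. Since $|\kappa'''|\le\kappa''$, for $d_i\ne d_j$ the ratio
\[
\frac{\kappa'(d_i+s)-\kappa'(d_j+s)}{\kappa'(d_i)-\kappa'(d_j)}
\]
lies between $e^{-|s|}$ and $e^{|s|}$. This gives the second inequality, and integration over $s$ from $0$ to $z$ gives the first. The third follows from $|\kappa'|\le1$ and
\[
|\Delta_i-\Delta_j|=\Big|\int_{d_j}^{d_i}\{\kappa'(s+z)-\kappa'(s)\}ds\Big|\le|d_i-d_j|.\qedhere
\]
\end{proof}

\begin{lemma}\label{field}
On $\mathcal V$ let $g(x)=x/r^2$, where $r^2=c+|x|^2$. Then $\dv g(x)\ge(k-3)/r^2$, $\|\nabla g(x)\|\le r^{-2}$, and
\[
|g(x+u)-g(x)|\le\frac{|u|}{r\sqrt c},\qquad|g(x+u)-g(x)-\nabla g(x)u|\le\frac{|u|^2}{r^2\sqrt c}.
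\]
\end{lemma}
\begin{proof}
The first two claims follow from $\nabla g=r^{-2}\mathrm{Id}-2r^{-4}xx^T$ and $\dim\mathcal V=k-1$. Next, $g(x)$ is the $\mathcal V$-component of $X/|X|^2$, where $X=(x,\sqrt c)$. Identify a plane through the origin containing $X$ and $(u,0)$ with $\mathbb C$. On this plane $X/|X|^2$ is the conjugate of $1/X$. Now use $|X|=r$, $|X+u|\ge\sqrt c$ and
\[
\frac1{X+u}-\frac1X=-\frac u{X(X+u)}=-\frac u{X^2}+\frac{u^2}{X^2(X+u)}.\qedhere
\]
\end{proof}

Let $\hth$ be symmetric and stratified with finite risk, and let $\rho(D)$ be a symmetric indicator. Put
\[
Z=\hth-\theta,\qquad Y=y(\hth),\qquad\xi=\rho P_J\kappa'(D-\hth\one)=\rho P_JU,\qquad u=P_J(Y-\zeta).
\]
Note that $P_JY=P_JW$. By \eqref{key}, $(Z,\xi,u)$ is a function of $D$ and $\theta$, and so is independent of $\zeta$. Define
\[
\beta=-E[\ell'(Z)\xi^Tu],\qquad\alpha_1=E[|\ell'(Z)||\xi||u|^2],\qquad\alpha_2=k^{-1}E[\ell''(Z)|\xi|^2(1+|u|^2)].
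\]
Lemma \ref{mono} applies with $d=D-\hth\one$, $z=Z$ and $\Delta=-u$. Together with \eqref{l2} it gives
\begin{equation}\label{pos}
\beta\ge2E\big[\rho\,e^{-2|Z|}(1-e^{-|Z|})^2|P_J\kappa'(\eps)|^2\big]\ge0,\qquad|u|\le\min\{\sqrt k|Z|,|P_JD|\}.
\end{equation}

\begin{lemma}\label{risk}
Suppose that $\alpha_1,\alpha_2<\infty$, $0<\lambda\le1$ and $c\ge k$. Then for every value of $\zeta$,
\[
E\big[\ell\big(Z+\lambda\xi^Tg(P_JY)\big)\,\big|\,\zeta\big]-E\ell(Z)\le-\frac\lambda{c+|P_J\zeta|^2}\Big\{\frac\beta3-\frac{\alpha_1}{\sqrt c}-2\lambda\alpha_2\Big\}.
\]
\end{lemma}
\begin{proof}
A permutation of $J$ preserves the law of $D$, fixes $Z$ and $\rho$, and permutes the coordinates of $\xi$ and $u$. The only vector in $\mathcal V$ fixed by all these permutations is $0$. A linear map of $\mathcal V$ that commutes with them is a multiple of the identity. Hence
\begin{equation}\label{sym}
E[\ell'(Z)\xi]=0,\qquad E[\ell'(Z)u\xi^T]=-\frac{\beta}{k-1}P_J,\qquad E[\ell''(Z)\xi\xi^T]=\frac{E[\ell''(Z)|\xi|^2]}{k-1}P_J.
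\end{equation}
Fix $x=P_J\zeta$ and put $t=\lambda\xi^Tg(x+u)$. By Lemma \ref{field}, \eqref{sym} and $(k-3)/(k-1)\ge1/3$,
\[
E[\ell'(Z)t]\le\lambda\Big\{-\frac{\beta\dv g(x)}{k-1}+\frac{\alpha_1}{r^2\sqrt c}\Big\}\le-\frac\lambda{r^2}\Big\{\frac\beta3-\frac{\alpha_1}{\sqrt c}\Big\}.
\]
Since $|\xi|\le\sqrt k/2$ and $|g|\le1/(2\sqrt c)$, we have $|t|\le1/4$. Moreover
\[
t^2\le2\lambda^2\Big\{\frac{(\xi^Tx)^2}{r^4}+\frac{|\xi|^2|u|^2}{r^2c}\Big\}.
\]
By \eqref{sym}, it follows that $\frac12E[t^2e^{|t|}\ell''(Z)]\le\frac43e^{1/4}\lambda^2\alpha_2/r^2\le2\lambda^2\alpha_2/r^2$. Now apply \eqref{l1}.
\end{proof}

\begin{lemma}\label{beta}
Let $n$ range over a subset of $\{4,5,\dots\}$. Suppose that, uniformly in these $n$ and in $\theta\in\Theta$, the variables $\sqrt nZ$ are tight and $\Pr_\theta(\rho=1)\ge2p_0>0$. Then there is a $\beta_0>0$ such that $\beta\ge\beta_0k/n$ and $R(\hth;\theta)\ge\beta_0/n$ for all such $n$, all $\theta\in\Theta$ and all $J$.
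\end{lemma}
\begin{proof}
Choose $K>1$ so that the event $F_t=\{\rho=1,\ \sqrt n|\hth-t|\le K-1\}$ has $\Pr_t(F_t)\ge p_0$ for all $n$ and all $t\in\Theta$. Take $t=\theta-K/\sqrt n$, which lies in $\Theta$. Since $|\kappa'|\le1$, the likelihood ratio of $t$ to $\theta$ based on $D$ has second moment at most
\[
\{1+(e^{NK/\sqrt n}-1)^2\}^n\le C.
\]
The Cauchy--Schwarz inequality gives $\Pr_\theta(F_t)\ge p_0^2/C$. On $F_t$ we have $1\le\sqrt n|Z|\le2K$, which proves the bound on the risk.

The variable $k^{-1}|P_J\kappa'(\eps)|^2$ is the empirical variance of $k$ independent beta variables. It is almost surely positive and tends to $v$ as $k\to\infty$. So it exceeds a fixed positive constant with probability at least $1-p_0^2/(2C)$, for all $k\ge4$. Restrict the expectation in \eqref{pos} to the intersection of this event with $F_t$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{p1}
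Take $J=\{1,\dots,n\}$, so that $\hth_{\lambda,c}=\hth+\lambda\xi^Tg(PY)$.

(i) The $D_j$ are i.i.d.\ and $\ell$ is convex, so averaging over permutations does not increase the risk. On $\{\rho=1\}$ we have $|u|\le1$ by \eqref{pos}. Since $|\ell'|+\ell''\le C(1+\ell)$, both $\alpha_1$ and $\alpha_2$ are bounded on $\Theta$. Bounded risk implies tightness of $Z$, and $\Pr_\theta(\rho=1)$ is a positive constant. Thus $\inf_\Theta\beta>0$ by Lemma \ref{beta}, and Lemma \ref{risk} gives the claim.

(ii) For $n\ge4$ we have $|Z|\le\frac12\sqrt n|Z|$. So (A) bounds $E[(\sqrt n|Z|)^me^{|Z|}]$ for each $m$, uniformly in $n$ and $\theta$. By \eqref{l2}, \eqref{pos} and Lemma \ref{beta}, for every set of $k\ge4$ indices,
\begin{equation}\label{const}
\alpha_1\le C(k/n)^{3/2},\qquad\alpha_2\le C,\qquad\beta\ge\beta_0k/n,\qquad\beta_0\le nR(\hth;\theta)\le C.
\end{equation}
Take $k=n$, and choose $\lambda_0\le1$ and $c_0\ge1$ so that the expression in braces in Lemma \ref{risk} is at least $\beta_0/6$. Since $\Var(\ln G_j)<1$, we have $E|P\zeta|^2\le n(1+s_\tau^2)$. By Jensen's inequality the risk decreases by at least $\lambda\beta_0/\{6(c+n+ns_\tau^2)\}$. Divide by $R(\hth;\theta)\le C/n$. \qed

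\subsection{Proof of Theorem \ref{T2}}\label{p2}
Theorem \ref{T1} covers $n\ge4$. For $n=1$ every ratio equivariant estimator is $\hth_0$ plus a constant. For $n=2,3$ we use the classical argument for dimension at most two (compare \cite{JS}).

Let $\hth=\hth_0$ and $A=PD$, so that $E[Z\mid A]=0$. A ratio equivariant estimator has the form $\hth_0+\gamma(A,PY)$. Here $PY=\nu+V$, with $\nu=-P\ln\tau$ and $V=P\ln G+u$. The law of $(A,Z,V)$ is free of parameters and has all moments.

Suppose that $E[\gamma^2+2Z\gamma]\le0$ for all $\nu$. Then $E\gamma^2\le4EZ^2$. For a compactly supported Lipschitz function $\varphi$ on the range of $P$, put
\[
M=\int\varphi(\nu)^2E\gamma(A,\nu+V)^2\,d\nu<\infty .
\]
Given $A$, let $V'$ be a copy of $V$ that is independent of $(Z,V)$. Using $E[Z\mid A]=0$ and then the Cauchy--Schwarz inequality,
\begin{align*}
M&\le-2\int E\big[Z\gamma(A,w)\{\varphi(w-V)^2-\varphi(w-V')^2\}\big]dw\\
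&\le2(4M)^{1/2}\Big(E[Z^2|V-V'|^2]\int|\nabla\varphi|^2\Big)^{1/2}.
\end{align*}
In dimension $n-1\le2$, we can take $\varphi=1$ on any given ball with $\int|\nabla\varphi|^2$ arbitrarily small. Hence $E\gamma^2=0$ for almost every $\nu$. The laws of the data are mutually equivalent, so $\gamma=0$ almost surely for all $\nu$. \qed

\subsection{Proof of Theorem \ref{T3}}\label{p3}
The symbol $\Lambda$ denotes a quantity $C(\ln n)^C$, where $C$ may change between occurrences but does not depend on $n$, $\theta$ or $\zeta$. In Steps 1--3 we fix $\zeta$. Expectations and the $L^m$ norms $\|\cdot\|_m$ are then conditional on $\zeta$, which does not affect the law of $D$. The notation $O(\cdot)$ refers to each fixed $L^m$ norm. We write $R=R(\hth;\theta)$ and $\tilde Z=\tilde\theta-\theta$, and take $n$ large.

\medskip\noindent\emph{Step 1: the one-step estimator.}
The quantities $w_j(y)$ and $\psi_y'(y_j)$ are fixed rational functions of the averages $n^{-1}\sum_k\phi^{(i)}(y_j-y_k)$, $i\le2$, and $h$. Their denominators are powers of $f_y(y_j)+h\ge h$. They are therefore bounded by $\Lambda$. So are their first two derivatives along any curve whose coordinates have first two derivatives bounded by one. In particular, $\Omega$ and $\hat I$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz for the maximum norm, and $|\Psi''|\le\Lambda$. Also $|\partial\psi_y(s)/\partial y_k|\le\Lambda/n$ for fixed $s$.

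Write $w_j=w_j(\zeta)$. Since $y_j'(t)=-\kappa'(D_j-t)$,
\begin{gather*}
\Psi(\theta)=\frac1n\sum_jw_j\kappa'(\eps_j),\\
\Psi'(\theta)=-\frac1n\sum_j\big\{w_j\kappa''(\eps_j)+\psi_\zeta'(\zeta_j)\kappa'(\eps_j)^2\big\}-\frac1n\sum_j\kappa'(\eps_j)\sum_kc_{jk}\kappa'(\eps_k),
\end{gather*}
where the $c_{jk}$ depend only on $\zeta$ and $|c_{jk}|\le\Lambda/n$. By \eqref{kap} and Hoeffding's inequality, $\Psi(\theta)$ and $\Psi'(\theta)+v\Omega(\zeta)$ are $O(\Lambda n^{-1/2})$. By (A), $Z=O(n^{-1/2})$. Taylor's formula gives
\[
\Psi(\hth)=\Psi(\theta)-v\Omega(\zeta)Z+O(\Lambda/n).
\]
Thus $\tilde Z=O(\Lambda n^{-1/2})$ for every $\zeta$. Since $|\tilde Z|\le|Z|+1$, (A) and \eqref{l2} give
\begin{equation}\label{crude}
\|\ell(Z)\|_2+\|\ell(\tilde Z)\|_2\le\Lambda/n,\qquad E\ell(\tilde Z)\le E\tilde Z^2+\Lambda n^{-3/2}.
\end{equation}

Now suppose that $\hat I(\zeta)\ge I_0$. Then $\Omega(\zeta)\ge N^2/2$. By \eqref{key} we have $\max_j|Y_j-\zeta_j|\le|Z|$, and truncation to $[-1,1]$ changes a number $x$ by at most $x^2$. Therefore
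\[
\tilde Z=\frac{\Psi(\theta)}{v\Omega(\zeta)}+O(\Lambda/n).
\]
Put $M=n^{-1}\sum w_j^2$. Then $E\Psi(\theta)^2=vM/n$ and $\Omega^2\ge M(2\Omega-M)=M\hat I/v$ at $\zeta$. Hence
\begin{equation}\label{onestep}
nE\ell(\tilde Z)\le\frac1{\hat I(\zeta)}+\Lambda n^{-1/2}\qquad\text{whenever }\hat I(\zeta)\ge I_0 .
\end{equation}

\noindent\emph{Step 2: a bound for the risk difference.}
Apply Lemma \ref{risk} with $k=c=4$, $\rho=1$ and $\lambda=n^{-2}$. By \eqref{const}, the expression in braces is at least $\beta_0/n$ for large $n$. Averaging over $J$ and using convexity,
\[
E\ell(\bar\theta-\theta)\le R-\beta_0n^{-3}Q(\zeta).
\]

The function $\ln Q$ is $1$-Lipschitz for the maximum norm, and $\underline R$ is bounded and $h^{-1}$-Lipschitz. So, with $\chi_0=\chi(\theta,\zeta)>0$, we have $|\ln\hat\chi-\ln\chi_0|\le\Lambda|Z|$. By (A),
\[
\|\hat\chi/\chi_0-1\|_2\le\big\|\Lambda|Z|e^{\Lambda|Z|}\big\|_2\le\Lambda n^{-1/2}.
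\]
This bounds the relative error of the switch, however small $\chi_0$ is. Convexity applied to \eqref{star}, the Cauchy--Schwarz inequality and \eqref{crude} now yield
\begin{equation}\label{main}
E\ell(\theta^*-\theta)-R\le-\frac{\beta_0Q(\zeta)}{n^4}+\Big(1-\frac1n\Big)\chi_0\big\{E\ell(\tilde Z)-R+\Lambda n^{-3/2}\big\}.
\end{equation}

\noindent\emph{Step 3: domination.}
Suppose first that $\underline R(\theta)\hat I(\zeta)>1+h$. Since $\underline R(\theta)\le\min(1/I_0,nR)$, we have $\hat I(\zeta)>I_0$ and $1/\hat I(\zeta)<nR/(1+h)$. By \eqref{onestep} and \eqref{const}, the expression in braces in \eqref{main} is at most
\[
-\frac{h}{1+h}\cdot\frac{\beta_0}n+\Lambda n^{-3/2},
\]
which is negative for large $n$.

Otherwise $\chi_0\le nQ(\zeta)e^{-(\ln n)^2}$. By \eqref{crude}, the last term of \eqref{main} is then at most $\Lambda e^{-(\ln n)^2}Q(\zeta)$. For large $n$ this is less than $\beta_0Q(\zeta)/(2n^4)$.

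So there is an $n_0$, independent of $\theta$ and $\zeta$, such that the right side of \eqref{main} is negative for all $n\ge n_0$. Integration over $\zeta$ proves (i) for these $n$. Theorem \ref{T1}(ii) covers $4\le n<n_0$.

\medskip\noindent\emph{Step 4: the estimated information.}
Now let $\zeta$ be random, and let the empirical distribution of the constants $\tau_j$ converge to $H$. We claim that
\begin{equation}\label{lim}
\hat I(\zeta)\ge I_H-o_P(1),\qquad\Pr\{nQ(\zeta)\ge1\}\to1 .
\end{equation}
Both functions are unchanged by a common shift of the coordinates, so we may take $\zeta_j=\ln(G_j/\tau_j)$. Let $\mathbb F_n$ be the empirical distribution function of the $\zeta_j$. Let $F_n=E\mathbb F_n$, with density $f_n$. Put
\[
\bar f_n=f_n*\phi,\qquad\bar\psi_n=-\bar f_n'/(\bar f_n+h).
\]
The density of $\ln G_j$ has bounded and integrable derivatives. It follows that $\bar f_n\to f$ and $\bar f_n'\to f'$ pointwise, that $\int|\bar f_n-f_n|\le Ch^3$, and that $|2\bar\psi_n'-\bar\psi_n^2|\le Ch^{-2}$.

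Chebyshev's inequality at $\lceil n^{1/4}\rceil$ equally spaced quantiles of $F_n$ gives $\sup|\mathbb F_n-F_n|=O_P(n^{-1/4})$. After integration by parts, $\sup|f_\zeta^{(i)}-\bar f_n^{(i)}|=O_P(\Lambda n^{-1/4})$ for $i\le2$. Hence
\[
\frac{\hat I(\zeta)}v-N^2=\int(2\psi_\zeta'-\psi_\zeta^2)\,d\mathbb F_n=\int(2\bar\psi_n'-\bar\psi_n^2)\,d\mathbb F_n+o_P(1).
\]
In the last integral, Chebyshev's inequality allows us to replace $d\mathbb F_n$ by $f_n(s)ds$ at a cost $o_P(1)$. Replacing $f_n$ by $\bar f_n$ then costs at most $Ch$. Finally, by integration by parts,
\[
\int(2\bar\psi_n'-\bar\psi_n^2)\bar f_n=\int\frac{\bar f_n'^2}{\bar f_n+h}\Big(2-\frac{\bar f_n}{\bar f_n+h}\Big)\ge\int\frac{\bar f_n'^2}{\bar f_n+h}.
\]
By Fatou's lemma the lower limit of the right side is at least $i_H$. This proves the first part of \eqref{lim}.

The sequence $F_n$ is tight. So, with probability tending to one, a fixed bounded interval contains half of the $\zeta_j$. On that event $Q(\zeta)$ is bounded away from zero, which proves the second part.

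\medskip\noindent\emph{Step 5: efficiency.}
Points $s$ with $|s-\theta_n|>h/I_0$ do not affect $\underline R(\theta_n)$. So (B) implies $\underline R(\theta_n)\to1/I_0$. Since $I_H>I_0$, \eqref{lim} shows that $\hat I(\zeta)\ge I_0$ and $\chi(\theta_n,\zeta)=1$ with probability tending to one. On that event \eqref{main} and \eqref{onestep} give
\[
nE[\ell(\theta^*-\theta_n)\mid\zeta]\le1/\hat I(\zeta)+o(1).
\]
For every $\zeta$ the left side is at most $nR\le C$, by Step 3. Taking expectations and using \eqref{lim} proves (ii) for constant factors.

For i.i.d.\ factors the empirical distribution converges almost surely to $H$. The reverse Fatou lemma, with the same bound $C$, completes the proof. \qed

\subsection{Proof of Theorem \ref{T4}}\label{p4}
Here $n$ is fixed and $\mathcal V$ is the range of $P$. Constants may depend on $n$, $a_1$, $a_2$ and $T$ only. Put $A=PD$ and $s=T(D)$. Then $D=d+s\one$, where $d=A-T(A)\one$. The vector $d$ is bounded on $\mathcal B=\{A\in\mathcal V:|A|\le1\}$.

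The density of $(A,s)$ is proportional to $\exp\{-N\sum_j\kappa(d_j+s-\theta)\}$. Let $p_\theta(A,s)$ be its multiple with $\int_{\mathcal B}p_\theta(A,0)\,dA=1$, and put $\delta=\min(|\theta|,1)$. By \eqref{kap}, on $\mathcal B\times[-1,1]$ and for all real $\theta$,
\begin{equation}\label{dens}
C^{-1}\le p_\theta\le C,\qquad|\partial_sp_\theta|\le C,\qquad|\partial_s(p_\theta-p_0)|\le C\delta .
\end{equation}

Let $\xi=P\kappa'(d)$. By permutation symmetry, $\int_{\mathcal B}\xi\,p_\theta(A,0)\,dA=0$ for every $\theta$. The implicit function theorem gives a smooth real function $\nu$ near $0\in\mathcal V$, with $\nu(0)=0$ and $\nabla\nu(0)=0$, such that $b(A,z)=\xi^Tz+\nu(z)$ satisfies
\begin{equation}\label{size}
\int_{\mathcal B}\int_0^{b(A,z)}p_0(A,s)\,ds\,dA=0 .
\end{equation}
Let $g$ be as in Lemma \ref{field}, with $c$ large, and let $0<\lambda\le1$. The new test agrees with the old one when $A\notin\mathcal B$. When $A\in\mathcal B$, it rejects if
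\[
s<b\big(A,-\lambda g(Py(0))\big).
\]
If $\theta=0$, then $y(0)=\zeta$ is independent of $(A,s)$. So \eqref{size} proves (i).

Let $\theta\ne0$. Condition on $\zeta$, and put $x=P\zeta$ and $r^2=c+|x|^2$. By \eqref{key}, $Py(0)=x+u(A,s)$, where
\[
u(A,s)=P\{\kappa(d+s\one)-\kappa(d+(s-\theta)\one)\}.
\]
For $A\in\mathcal B$, Lemma \ref{mono} and \eqref{kap} give
\begin{equation}\label{ut}
|u|+|\partial_su|\le C\delta,\qquad\sgn(\theta)\,\xi^Tu(A,0)\ge\tfrac12\delta|\xi|^2 .
\end{equation}
For large $c$ the map $s\mapsto b(A,-\lambda g(x+u(A,s)))$ is a contraction with values in $(-1,1)$. So the new test rejects exactly when $s$ is below its fixed point $s_1=s_1(A)$.

Put $s_0=b(A,-\lambda g(x))$. By Lemma \ref{field}, $|s_0|+|s_1|\le C\lambda/r$. Hence $|u(A,s_1)-u(A,0)|\le C\delta/\sqrt c$. Also $|\nabla\nu|\le C/\sqrt c$ on the range of $-\lambda g$. Lemma \ref{field} now yields
\begin{equation}\label{s1}
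s_1-s_0=-\lambda\,\xi^T\nabla g(x)\,u(A,0)+O\Big(\frac{\lambda\delta}{r^2\sqrt c}\Big).
\end{equation}

By \eqref{size}, the change in the conditional rejection probability is a positive multiple of
\[
\int_{\mathcal B}\int_0^{s_0}(p_\theta-p_0)\,ds\,dA+\int_{\mathcal B}\int_{s_0}^{s_1}p_\theta\,ds\,dA .
\]
Symmetry and the normalization give $\int_{\mathcal B}s_0\,(p_\theta-p_0)(A,0)\,dA=0$. So by \eqref{dens} the first term is $O(\lambda^2\delta/r^2)$. By \eqref{dens}, \eqref{s1} and the symmetry argument used for \eqref{sym}, the second term equals
\[
-\frac{\lambda\dv g(x)}{n-1}\int_{\mathcal B}\xi^Tu(A,0)\,p_\theta(A,0)\,dA+O\Big(\frac{\lambda\delta}{r^2\sqrt c}\Big).
\]
By \eqref{dens}, \eqref{ut} and $n\ge4$, its leading part has the sign of $-\theta$ and absolute value at least $\lambda\delta/(Cr^2)$. For small $\lambda$ and large $c$ this exceeds the sum of the two error terms, for all $\theta\ne0$ and all $\zeta$. Integration over $\zeta$ proves (ii). \qed

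\subsection{Proof of Lemma \ref{std}}\label{pstd}
\emph{Condition (A) for $\hth_0$ and $\hth_\pi$.}
Let $\bar Z=\bar\eps-E\eps_1$ and $A=PD$, and let $\mu$ be the conditional law of $\bar Z$ given $A$. By \eqref{pit}, the errors of the two estimators are $\bar Z+d_0$ and $\bar Z+d_\pi$, where
\begin{equation}\label{roots}
\int\ell'(z+d_0)\,\mu(dz)=0,\qquad\int_{z\ge\theta+\bar Z}\ell'(z+d_\pi)\,\mu(dz)=0 .
\end{equation}
Let $d$ be either root, and let $\mu'$ be the corresponding measure, normalized to have mass one. By \eqref{l2}, $e^{|d|}\le\int e^{|z|}d\mu'$.

The variable $\Upsilon=\mu[\bar Z,\infty)$ is uniform on $(0,1)$ given $A$. In both cases $\mu'\le\mu/\Upsilon$, because $\theta\le0$ in the second. Put $s=\frac34\sqrt n$ and $m_A=\int e^{5s|z|/2}d\mu$. Jensen's inequality gives $e^{s|d|}\le(m_A/\Upsilon)^{2/5}$. H\"older's inequality then gives
\[
E[e^{s|\bar Z+d|}\mid A]\le m_A^{4/5}(E\Upsilon^{-2/3})^{3/5}\le3m_A .
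\]
Since $a_1,a_2\ge1$, the cumulant generating function of $\eps_1-E\eps_1$ is at most $Ct^2$ on $|t|\le15/16$. For $n\ge4$ we have $5s/(2n)=15/(8\sqrt n)\le15/16$. So $Em_A$ is bounded, and (A) follows.

\medskip\noindent\emph{Condition (A) for the other estimators.}
Let $\varrho(z)$ be the Hellinger affinity between the laws of $\eps_1$ and $\eps_1+z$. The log likelihood is concave. So $|\hth_{ML}-\theta|\ge z$ implies that the likelihood at $\theta+z$ or at $\theta-z$ is at least that at $\theta$. By Markov's inequality this has probability at most $2\varrho(z)^n$.

The density of $\eps_1$ is at most $Ce^{-|s|}$, so $\varrho(z)\le C(1+z)e^{-z/2}\le e^{-0.4z}$ for $z\ge z_0$. Also $\varrho(z)<1$ for $z>0$, and $1-\varrho(z)\sim I_0z^2/8$ as $z\to0$. Thus $\varrho(z)\le e^{-z^2/C}$ on $[0,z_0]$. For $n\ge4$ we obtain
\[
\Pr(\sqrt n|\hth_{ML}-\theta|\ge x)\le2\max(e^{-x^2/C},e^{-0.8x}),
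\]
which gives (A). Truncation at $0$ does not increase the absolute error when $\theta\le0$.

\medskip\noindent\emph{Condition (B).}
The estimators $\hth_0$ and $\hth_{ML}$ have constant bias. By the Cram\'er--Rao inequality their variances are at least $1/(nI_0)$, and (B) follows from (A) and \eqref{l2}.

For the restricted estimators, (A) gives uniform integrability. It therefore suffices to show that each differs from its unrestricted version by $o_P(n^{-1/2})$, uniformly in $\theta\le-2\delta$ for fixed $\delta>0$. This is clear for the truncated estimators. For $\hth_\pi$, \eqref{roots} gives
\[
\int\{\ell'(z+d_\pi)-\ell'(z+d_0)\}\,\mu(dz)=\int_{z<\theta+\bar Z}\ell'(z+d_\pi)\,\mu(dz).
\]
With probability tending to one uniformly, $|\bar Z|\le\delta$, $|d_0|\le1$, $|d_\pi|\le1$ and $\mu[-1,1]\ge\frac12$. On this event \eqref{l2} gives
\[
|d_\pi-d_0|\le C\int_{|z|>\delta}e^{|z|}\mu(dz).
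\]
The right side has expectation $CE[e^{|\bar Z|};|\bar Z|>\delta]$, which is $o(n^{-1/2})$ because $Em_A$ is bounded. \qed

\end{document}
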